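\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mW}{\mathrm{W}}

\title{The Sharp Correction to the Vector Generalization of Costa's EPI,\\ and When None Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courtade, Han and Wu showed that the vector form of Costa's entropy power inequality (EPI) can fail when its matrix parameter $\mA$ does not commute with the noise covariance. For every nonsingular Gaussian noise, we find the smallest correction that restores the inequality for all $0\preceq\mA\preceq\mI$ and all inputs with a density and finite second moments. It equals the largest mutual information between two complementary orthogonal projections of the noise. We also find the smallest correction under any bound on the condition number of $\mA$. For an individual $0\prec\mA\prec\mI$, the correction is comparable to the squared norm of a commutator, with constants depending only on the extreme eigenvalues of the two matrices. In that range, commutation is therefore necessary for the uncorrected inequality.
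\end{abstract}

\vspace{-3ex}

\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

Let $X$ be a random vector in $\mathbb{R}^n$, $n\geq 2$, with a density, finite second moments and differential entropy $h(X)$. Let $Z\sim N(0,\Sigma)$ be independent of $X$, with $\Sigma\succ 0$. For real symmetric matrices $0\preceq\mA\preceq\mI$, Liu, Liu, Poor and Shamai \cite[Theorem 1]{LLPS} proposed the extension\footnote{Logarithms are natural, and $\log_+x=\max\{\log x,0\}$. We write $|\mM|$ for the determinant of a positive semidefinite matrix. For any matrix, $s_1(\mM)\geq s_2(\mM)\geq\cdots$ are its singular values and $\|\mM\|_F$ is its Frobenius norm.}
\begin{align}
e^{\frac2n h(X+\mA^{1/2}Z)}\geq|\mI-\mA|^{1/n}e^{\frac2n h(X)}+|\mA|^{1/n}e^{\frac2n h(X+Z)}\label{eq:LLPS}
\end{align}
of Costa's EPI \cite{Costa}. Courtade, Han and Wu \cite{CHW} disproved \eqref{eq:LLPS} with an example in dimension two. They also proved that it holds if $\mA\Sigma=\Sigma\mA$ \cite[Theorem 1]{CHW}, by way of an inequality of Courtade \cite{Courtade}. An earlier multivariate form of Costa's EPI, due to Payar\'o and Palomar \cite{PP}, concerns white noise and a diagonal parameter.

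These results leave open how badly \eqref{eq:LLPS} can fail, and whether commutation can be weakened. This note answers both questions. Define $\delta(\mA,\Sigma)$ to be the least $\delta\geq0$ such that
\begin{align}
e^{\frac2n h(X+\mA^{1/2}Z)}\geq|\mI-\mA|^{1/n}e^{\frac2n h(X)}+|\mA|^{1/n}e^{\frac2n\left(h(X+Z)-\delta\right)}\label{eq:corrected}
\end{align}
for every $X$ as above. If $\mA$ is singular then $\delta(\mA,\Sigma)=0$, since adding independent noise cannot decrease entropy. We therefore assume $\mA\succ0$ from now on.

Let $a_1\geq\dots\geq a_n$ and $\sigma_1\geq\dots\geq\sigma_n$ be the eigenvalues of $\mA$ and $\Sigma$, and put
\begin{align*}
\kappa=\sigma_1/\sigma_n,\qquad \m{S}=\Sigma^{-1/2}\mA^{1/2}\Sigma^{1/2},\qquad b_i=s_i(\m{S})^2,\qquad \mB=\operatorname{diag}(b_1,\dots,b_n).
\end{align*}
Then $|\mB|=|\mA|$, and $\m{S}\m{S}^T=\m{O}\mB\m{O}^T$ for some orthogonal $\m{O}$. Applying $\m{O}^T\Sigma^{-1/2}$ to the three vectors in \eqref{eq:corrected} gives the equivalent form
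\begin{align}
e^{\frac2n h(Y+\mB^{1/2}G)}\geq|\mI-\mA|^{1/n}e^{\frac2n h(Y)}+|\mA|^{1/n}e^{\frac2n\left(h(Y+G)-\delta\right)},\label{eq:white}
\end{align}
where $Y=\m{O}^T\Sigma^{-1/2}X$ and $G\sim N(0,\mI)$ is independent of $Y$.

We begin with a family of counterexamples, which will turn out to be the worst possible. Let $Y$ have independent Gaussian coordinates with variances $v_i$. After its first term on the right is discarded, \eqref{eq:white} gives $\prod_i(v_i+b_i)\geq e^{-2\delta}\prod_i b_i(v_i+1)$. Send $v_i\to\infty$ where $b_i>1$, and $v_i\to0$ elsewhere, to obtain
\begin{align}
\delta(\mA,\Sigma)\geq\frac12\sum_{i=1}^n\log_+b_i.\label{eq:simplelower}
\end{align}
Now fix $\rho\in(0,1]$ and an orthonormal eigenbasis of $\Sigma$. For $j\leq n/2$, put $r_j=\frac12\log(\sigma_j/\sigma_{n+1-j})$. On the plane spanned by the $j$th and $(n+1-j)$th eigenvectors, take
\begin{align}
\mA^{1/2}=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},
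\qquad\text{so that}\qquad
\m{S}=\frac12\begin{pmatrix}1+\rho&(1-\rho)e^{-r_j}\\(1-\rho)e^{r_j}&1+\rho\end{pmatrix}.\label{eq:example}
\end{align}
If $n$ is odd, let $\mA$ fix the remaining eigenvector. The eigenvalues of $\mA$ are $1$ and $\rho^2$. The displayed block of $\m{S}$ has determinant $\rho$ and squared Frobenius norm $2\rho+(1-\rho)^2\cosh^2r_j$. Its singular values thus have product $\rho$ and difference $(1-\rho)\cosh r_j$. The larger one is $e^{f_\rho(r_j)}$, where for $\rho\in[0,1]$ we define
\begin{align*}
f_\rho(r)=\log\frac{(1-\rho)\cosh r+\sqrt{(1-\rho)^2\cosh^2r+4\rho}}{2},
\qquad
\Delta_\rho(\Sigma)=\sum_{j=1}^{\lfloor n/2\rfloor}f_\rho(r_j).
\end{align*}
By \eqref{eq:simplelower}, this choice of $\mA$ has $\delta(\mA,\Sigma)\geq\Delta_\rho(\Sigma)$. Our main result is that no other input, and no other parameter with the same or a smaller condition number, requires more.

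\begin{theorem}\label{thm:main}
Let $Z\sim N(0,\Sigma)$ with $\Sigma\succ0$. For every independent $X$ with a density and finite second moments, and every $0\preceq\mA\preceq\mI$,
\begin{align}
e^{\frac2n h(X+\mA^{1/2}Z)}\geq|\mI-\mA|^{1/n}e^{\frac2n h(X)}
+\Bigg(\prod_{j=1}^{\lfloor n/2\rfloor}\frac{4\sigma_j\sigma_{n+1-j}}{(\sigma_j+\sigma_{n+1-j})^2}\Bigg)^{1/n}|\mA|^{1/n}e^{\frac2n h(X+Z)}.\label{eq:main}
\end{align}
For no $\Sigma$ can the new factor be replaced by a larger one that is independent of $\mA$ and $X$. More generally, for every $\rho\in[0,1]$,
\begin{align}
\sup\left\{\delta(\mA,\Sigma):\ 0\prec\mA\preceq\mI,\ a_n\geq\rho^2a_1\right\}=\Delta_\rho(\Sigma).\label{eq:sup}
\end{align}
\end{theorem}

The factor in \eqref{eq:main} is $e^{-2\Delta_0(\Sigma)/n}$. It is at least $2\sqrt\kappa/(1+\kappa)$ in every dimension. Since $\Delta_1(\Sigma)=0$ and $\Delta_0(\mI)=0$, formula \eqref{eq:sup} contains both Costa's EPI and the case of white noise.

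We will use the following standard facts about $n\times n$ matrices and majorization \cite[Chapters II and III]{Bhatia}.
\begin{itemize}
\item[(i)] $\prod_{i\leq k}s_i(\mM)$ is the maximum of $\lvert\det(\m{U}^T\mM\m{V})\rvert$ over $n\times k$ matrices $\m{U},\m{V}$ with orthonormal columns. Moreover, $\prod_{i\leq k}s_i(\mM_1\mM_2)\leq\prod_{i\leq k}s_i(\mM_1)s_i(\mM_2)$ (Horn).
\item[(ii)] The $i$th largest eigenvalue of $\frac12(\mM+\mM^T)$ is at most $s_i(\mM)$ (Fan--Hoffman).
\item[(iii)] If nonincreasing sequences of equal length satisfy $\sum_{i\leq k}x_i\leq\sum_{i\leq k}y_i$ for all $k$, then $\sum_i\varphi(x_i)\leq\sum_i\varphi(y_i)$ for every convex nondecreasing $\varphi$.
\end{itemize}
Apply (iii) to logarithms with $\varphi(u)=e^{qu}/q$ and sum over $q\geq1$. For positive nonincreasing sequences with $y_1\leq1$, this gives
\begin{align}
\prod_{i\leq k}x_i\leq\prod_{i\leq k}y_i\ \text{ for all }k\quad\Longrightarrow\quad\prod_{i}(1-x_i)\geq\prod_{i}(1-y_i).\label{eq:logmaj}
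\end{align}

Since $\m{S}$ is similar to $\mA^{1/2}$, Weyl's inequality between eigenvalues and singular values \cite{Bhatia} reads
\begin{align}
a_1\cdots a_k\leq b_1\cdots b_k,\qquad k=1,\dots,n.\label{eq:weyl}
\end{align}
The main step toward Theorem \ref{thm:main} is a reversal of \eqref{eq:weyl}. The matrices \eqref{eq:example} meet it with equality at $k=\lfloor n/2\rfloor$.

\begin{lemma}\label{lem:reverse}
If $\mA,\Sigma\succ0$ and $a_n\geq\rho^2a_1$, where $\rho\in[0,1]$, then
\begin{align*}
b_1\cdots b_k\leq e^{2\Delta_\rho(\Sigma)}\,a_1\cdots a_k,\qquad k=1,\dots,n.
\end{align*}
\end{lemma}

\begin{proof}
Write $\mP=\mA^{1/2}$ and $p_i=\sqrt{a_i}$. We first reduce to a matrix with only two eigenvalues. By (i), there are $\m{U},\m{V}$ with $k$ orthonormal columns such that $\mE=\Sigma^{-1/2}\m{U}$ and $\mF=\Sigma^{1/2}\m{V}$ satisfy $\lvert\det(\mE^T\mP\mF)\rvert=\sqrt{b_1\cdots b_k}>0$. We claim that, for some orthogonal projection $\Pi$,
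\begin{align}
\lvert\det(\mE^T\mP\mF)\rvert\leq p_1\cdots p_k\,\lvert\det(\mE^T\m{Q}\mF)\rvert,\qquad\text{where }\m{Q}=\rho\mI+(1-\rho)\Pi.\label{eq:claim}
\end{align}
Multiplying $\mE$ or $\mF$ on the right by an invertible matrix scales both sides equally. In proving \eqref{eq:claim} we may therefore use any bases of the two column spaces.

By a singular value decomposition, choose orthonormal bases for which $\mE^T\mP\mF$ is diagonal with positive diagonal entries. Put $\mM=\frac12(\mE+\mF)$ and $\mW=\frac12(\mE-\mF)$. As $\mE^T\mP\mF$ is symmetric,
\begin{align*}
\mM^T\mP\mM-\mW^T\mP\mW=\mE^T\mP\mF\succ0.
\end{align*}
Hence $\mM$ has rank $k$. Since $p_n\geq\rho p_1$, every nonzero $x\in\mathbb{R}^k$ satisfies
\begin{align*}
\rho\,\frac{x^T\mW^T\mW x}{x^T\mM^T\mM x}\leq\frac{x^T\mW^T\mP\mW x}{x^T\mM^T\mP\mM x}<1.
\end{align*}
Let $\nu_i$ and $\mu_i$ be the ordered eigenvalues of $(\mM^T\mM)^{-1}\mW^T\mW$ and $(\mM^T\mP\mM)^{-1}\mW^T\mP\mW$, respectively. The min-max principle gives $\rho\nu_i\leq\mu_i<1$. In particular, the matrix
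\begin{align*}
\m{H}=\mM^T\mM-\rho\,\mW^T\mW=\frac{1-\rho}2\,\mI+\frac{1+\rho}2\cdot\frac{\mE^T\mF+\mF^T\mE}2
\end{align*}
is positive definite. Cauchy interlacing gives $|\mM^T\mP\mM|\leq p_1\cdots p_k|\mM^T\mM|$, and so
\begin{align*}
\det(\mE^T\mP\mF)=|\mM^T\mP\mM|\prod_{i=1}^k(1-\mu_i)\leq p_1\cdots p_k\,|\mM^T\mM|\prod_{i=1}^k(1-\rho\nu_i)=p_1\cdots p_k\,|\m{H}|.
\end{align*}
Let $\m{C}$ be the diagonal matrix of singular values of $\mE^T\mF$. Since $\m{H}\succ0$, fact (ii) gives $|\m{H}|\leq|\frac{1-\rho}2\mI+\frac{1+\rho}2\m{C}|$.

Now pass to a second pair of orthonormal bases, for which $\mE^T\mF=\m{C}$. This leaves $\lvert\det(\mE^T\mP\mF)\rvert$ unchanged. Let $\Pi$ project onto the column space of $\mE+\mF$. From $(\mE+\mF)^T(\mE+\mF)=2(\mI+\m{C})$ we get $\mE^T\Pi\mF=\frac12(\mI+\m{C})$. Thus $\mE^T\m{Q}\mF=\frac{1-\rho}2\mI+\frac{1+\rho}2\m{C}$, which proves \eqref{eq:claim}. Returning to the original $\mE,\mF$ and using (i) again, we obtain
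\begin{align}
\sqrt{b_1\cdots b_k}\leq p_1\cdots p_k\prod_{i\leq k}s_i(\Sigma^{-1/2}\m{Q}\Sigma^{1/2}).\label{eq:reduced}
\end{align}

It remains to bound the last product. The matrix $\Pi'=\Sigma^{-1/2}\Pi\Sigma^{1/2}$ is idempotent, so it has the form $\left(\begin{smallmatrix}\mI&\m{K}\\0&0\end{smallmatrix}\right)$ in an orthonormal basis adapted to its range. Write the nonzero singular values of $\m{K}$ as $\sinh u_1\geq\dots\geq\sinh u_\ell$, where $\ell\leq n/2$. A singular value decomposition of $\m{K}$ splits $\Pi'$ orthogonally into $\ell$ blocks of size two, together with scalar blocks equal to $0$ or $1$. On the $j$th block of size two,
\begin{align*}
\Pi'=\begin{pmatrix}1&\sinh u_j\\0&0\end{pmatrix},\qquad
2\Pi'-\mI=\begin{pmatrix}1&2\sinh u_j\\0&-1\end{pmatrix},\qquad
\Sigma^{-1/2}\m{Q}\Sigma^{1/2}=\begin{pmatrix}1&(1-\rho)\sinh u_j\\0&\rho\end{pmatrix}.
\end{align*}
The second matrix has singular values $e^{\pm u_j}$. The third has singular values $e^{f_\rho(u_j)}\geq1$ and $\rho e^{-f_\rho(u_j)}\leq1$, by the computation following \eqref{eq:example}. The scalar blocks of $\Sigma^{-1/2}\m{Q}\Sigma^{1/2}$ equal $1$ or $\rho$. Hence the last product in \eqref{eq:reduced} is at most $\exp\sum_{j\leq\ell}f_\rho(u_j)$.

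Finally, $2\Pi'-\mI=\Sigma^{-1/2}(2\Pi-\mI)\Sigma^{1/2}$, and $2\Pi-\mI$ is orthogonal. Horn's inequality therefore gives $\sum_{j\leq i}u_j\leq\sum_{j\leq i}r_j$ for all $i\leq\ell$. We have $f_\rho(0)=0$, and
\begin{align*}
f_\rho'(u)=\frac{(1-\rho)\sinh u}{\sqrt{(1-\rho)^2\sinh^2u+(1+\rho)^2}}
\end{align*}
is nonnegative and nondecreasing on $[0,\infty)$. By (iii), $\sum_{j\leq\ell}f_\rho(u_j)\leq\sum_{j\leq\ell}f_\rho(r_j)\leq\Delta_\rho(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{eq:sup}, whose case $\rho=0$ gives the other assertions. The matrices \eqref{eq:example} show that the supremum is at least $\Delta_\rho(\Sigma)$ when $\rho>0$. Letting $\rho\downarrow0$ gives the same conclusion for $\rho=0$.

For the upper bound, let $\tau>0$ and put
\begin{align*}
d_i=\min\{b_i,\tau\},\qquad\mD_\tau=\operatorname{diag}(d_1,\dots,d_n),\qquad L(\tau)=\frac12\sum_{i=1}^n\log_+\frac{b_i}\tau .
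\end{align*}
Note that $|\mD_\tau|=e^{-2L(\tau)}|\mA|$. Since $\mD_\tau\preceq\mB$, we have $h(Y+\mB^{1/2}G)\geq h(Y+\mD_\tau^{1/2}G)$. If $\tau\leq1$, the commuting case of \eqref{eq:LLPS} applies to the parameter $\mD_\tau$ and the white noise $G$, and yields
\begin{align}
e^{\frac2n h(Y+\mB^{1/2}G)}\geq|\mI-\mD_\tau|^{1/n}e^{\frac2n h(Y)}+|\mA|^{1/n}e^{\frac2n\left(h(Y+G)-L(\tau)\right)}.\label{eq:truncated}
\end{align}
Comparison with \eqref{eq:white} shows that
\begin{align}
\delta(\mA,\Sigma)\leq L(\tau)\qquad\text{whenever }\tau\leq1\text{ and }|\mI-\mD_\tau|\geq|\mI-\mA|.\label{eq:criterion}
\end{align}

The function $L$ decreases continuously from $+\infty$ to $0$ on $(0,b_1]$. Choose $\tau$ in this interval with $L(\tau)=\Delta_\rho(\Sigma)$, and let $q\geq1$ be the number of indices with $b_i\geq\tau$. For $k\geq q$, Lemma \ref{lem:reverse} gives
\begin{align*}
d_1\cdots d_k=e^{-2\Delta_\rho(\Sigma)}\,b_1\cdots b_k\leq a_1\cdots a_k.
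\end{align*}
For $k<q$, the case $k=q$ gives $d_1\cdots d_k=\tau^k\leq(a_1\cdots a_q)^{k/q}\leq a_1\cdots a_k$. In particular $\tau=d_1\leq a_1\leq1$, and \eqref{eq:logmaj} shows that $|\mI-\mD_\tau|\geq|\mI-\mA|$. Now \eqref{eq:criterion} gives $\delta(\mA,\Sigma)\leq\Delta_\rho(\Sigma)$.
\end{proof}

\begin{remark}
If $\m{U}$ has $k$ orthonormal columns and $\Pi=\m{U}\m{U}^T$, then
\begin{align*}
I(\Pi Z;(\mI-\Pi)Z)=\tfrac12\log\left(|\m{U}^T\Sigma\m{U}|\,|\m{U}^T\Sigma^{-1}\m{U}|\right).
\end{align*}
In their study of the efficiency of least squares, Bloomfield and Watson \cite{BW} and Knott \cite{Knott} showed that the maximum of this product of determinants is $\prod_{j\leq\min\{k,n-k\}}\cosh^2r_j$. The case $\rho=0$ of \eqref{eq:sup} can thus be written as
\begin{align*}
\sup_{0\preceq\mA\preceq\mI}\delta(\mA,\Sigma)=\max_{\Pi}\,I(\Pi Z;(\mI-\Pi)Z),
\end{align*}
where $\Pi$ ranges over all orthogonal projections.
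\end{remark}

\begin{remark}
The majorization of $(u_j)$ by $(r_j)$ belongs to a known circle of results around the Bloomfield--Watson--Knott inequality; see \cite{Ando,Drury}, and \cite{LiMathias} for an additive analogue. Replacing $\mB$ by a smaller covariance is in the spirit of channel enhancement \cite{WSS}, which Liu et al.\ use for a related Gaussian extremal inequality \cite[Theorem 2]{LLPS}. To our knowledge, the reduction \eqref{eq:claim} and the resulting Lemma \ref{lem:reverse} are new.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} also holds, with the same sharp constants, if $X\sim N(0,\Sigma)$ and the independent vector $Z$ is arbitrary, with a density and finite second moments. A singular value decomposition of $\m{S}$ then turns \eqref{eq:corrected} into \eqref{eq:white} with $Y$ and $G$ interchanged. Data processing gives $h(G+\mB^{1/2}Y)\geq h(G+\mD_\tau^{1/2}Y)$. Shannon's EPI, applied to $Y+G$ and an independent $N(0,\mD_\tau^{-1}-\mI)$ vector, then gives the interchanged form of \eqref{eq:truncated}. The bound \eqref{eq:simplelower} follows by using variances $1/v_i$, and the rest of the proof is unchanged.
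\end{remark}

Theorem \ref{thm:main} describes the worst parameter. For an individual parameter, the size of the correction is governed by the normalized commutator
\begin{align*}
\eta=\big\|\Sigma^{-1/2}(\mA^{1/2}\Sigma-\Sigma\mA^{1/2})\Sigma^{-1/2}\big\|_F=\|\m{S}-\m{S}^T\|_F.
\end{align*}

\begin{theorem}\label{thm:commutator}
If $\Sigma\succ0$ and $0\prec\mA\prec\mI$, then
\begin{align*}
\frac{1-a_1}{16\kappa}\,\eta^2\leq\delta(\mA,\Sigma)\leq\frac{\eta^2}{a_n(1-a_1)}.
\end{align*}
In particular, for such matrices \eqref{eq:LLPS} holds for all $X$ if and only if $\mA$ and $\Sigma$ commute. If they do not commute, it fails for a Gaussian $X$.
\end{theorem}

\begin{proof}
Fix $\tau\in(0,1)$, and keep the notation $d_i$, $\mD_\tau$, $L(\tau)$. Let $Y$ have independent Gaussian coordinates with variances $v_i$, where $v_i=(1-\tau)b_i/(\tau-b_i)$ if $b_i<\tau$, and $v_i\to\infty$ otherwise. In both cases $v_i/(v_i+b_i)\to(1-\tau)/(1-d_i)$ and $(v_i+1)/(v_i+b_i)\to\tau/d_i$. Dividing \eqref{eq:white} by its left side and passing to the limit gives
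\begin{align*}
1\geq(1-\tau)\left(\frac{|\mI-\mA|}{|\mI-\mD_\tau|}\right)^{1/n}+\tau\,e^{\frac2n(L(\tau)-\delta)}.
\end{align*}
By the weighted AM-GM inequality, it follows that
\begin{align}
2\delta(\mA,\Sigma)\geq\Phi(\tau):=2L(\tau)+\frac{1-\tau}\tau\log\frac{|\mI-\mA|}{|\mI-\mD_\tau|}.\label{eq:Phi}
\end{align}

One value of $\tau$ gives equality. Indeed, $|\mI-\mD_\tau|$ is continuous in $\tau$, and at $\tau=a_n$ it is at least $(1-a_n)^n\geq|\mI-\mA|$. If $b_1\geq1$, it tends to $0$ as $\tau\uparrow1$. If $b_1<1$, its value at $\tau=b_1$ is $|\mI-\mB|$, which is at most $|\mI-\mA|$ by \eqref{eq:weyl} and \eqref{eq:logmaj}. So some $\theta\in[a_n,1)$ has $|\mI-\mD_\theta|=|\mI-\mA|$. Together, \eqref{eq:criterion} and \eqref{eq:Phi} give
\begin{align}
2\delta(\mA,\Sigma)=2L(\theta)=\Phi(\theta).\label{eq:exact}
\end{align}

To compare $\Phi$ with $\eta$, define
\begin{align*}
g(t)=\sum_{i=1}^n\log_+\frac{b_i}t-\sum_{i=1}^n\log_+\frac{a_i}t,\qquad t>0.
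\end{align*}
By \eqref{eq:weyl} and (iii), $g\geq0$. The function $g$ is nonincreasing on $[a_1,\infty)$, and it vanishes on $[\kappa,\infty)$ because $b_1\leq\kappa a_1$. Also,
\begin{align*}
\int_0^\infty g(t)\,dt=\sum_ib_i-\sum_ia_i=\mathsf{Tr}(\m{S}\m{S}^T)-\mathsf{Tr}(\m{S}^2)=\frac{\eta^2}2.
\end{align*}
The weight $w_\tau(t)=\frac{1-\tau}{\tau(1-t)^2}$ has integral one over $(0,\tau)$. Integration by parts gives
\begin{align*}
\int_0^\tau\log_+\Big(\frac xt\Big)\,w_\tau(t)\,dt=\log_+\frac x\tau-\frac{1-\tau}\tau\log(1-\min\{x,\tau\}),\qquad x>0.
\end{align*}
For $x\leq\tau$ this equals $-\frac{1-\tau}\tau\log(1-x)$. For $\tau<x<1$ it is at most that quantity, which is the integral of the same function over $(0,x)$. Sum over $x=b_i$ and subtract the sum over $x=a_i$ to get
\begin{align}
\Phi(\tau)\leq\int_0^\tau g(t)w_\tau(t)\,dt,\qquad\text{with equality if }\tau\geq a_1.\label{eq:integral}
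\end{align}

Let $\tau_0=(1+a_1)/2$. Then $w_{\tau_0}\geq\frac{1-a_1}2$ on $(0,a_1)$, and $w_{\tau_0}\geq\frac1{2(1-a_1)}$ on $(a_1,\tau_0)$. The monotonicity of $g$ gives $\int_{a_1}^{\tau_0}g\geq\frac{1-a_1}{2\kappa}\int_{a_1}^\kappa g$. By \eqref{eq:Phi} and \eqref{eq:integral},
\begin{align*}
2\delta(\mA,\Sigma)\geq\frac{1-a_1}2\int_0^{a_1}g+\frac1{4\kappa}\int_{a_1}^\infty g\geq\frac{1-a_1}{4\kappa}\cdot\frac{\eta^2}2.
\end{align*}
This is the lower bound, and only Gaussian inputs were used to obtain it.

For the upper bound, note that $w_\theta(t)\leq\frac1{\theta(1-t)}\leq\frac2{a_n(1-a_1)}$ when $t\leq\min\{\theta,\tau_0\}$. When $t>\tau_0$, monotonicity gives $g(t)\leq\frac2{1-a_1}\int_{a_1}^{\tau_0}g\leq\frac{\eta^2}{1-a_1}$. By \eqref{eq:exact} and \eqref{eq:integral},
\begin{align*}
2\delta(\mA,\Sigma)\leq\frac{\eta^2}{a_n(1-a_1)}+\frac{\eta^2}{1-a_1}\leq\frac{2\eta^2}{a_n(1-a_1)}.
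\end{align*}
The remaining assertions follow because $\eta=0$ exactly when $\mA$ and $\Sigma$ commute.
\end{proof}

The only parameters not yet classified are those with $\mA\succ0$ and $a_1=1$. For these $|\mI-\mA|=0$, so \eqref{eq:simplelower} and \eqref{eq:criterion} give $\delta(\mA,\Sigma)=L(1)$. Thus \eqref{eq:LLPS} holds for all $X$ exactly when $\mB\preceq\mI$, that is, when $\mA^{1/2}\Sigma\mA^{1/2}\preceq\Sigma$. For $n\geq3$ this can happen without commutation: take $\mA=1\oplus\varepsilon\mA'$ and $\Sigma=1\oplus\Sigma'$, with $\mA',\Sigma'\succ0$ not commuting and $\varepsilon>0$ small. The strict inequalities in the hypothesis of Theorem \ref{thm:commutator} are therefore needed.

Finally, Courtade, Han and Wu point out that other published work may depend on \eqref{eq:LLPS}. Theorem \ref{thm:main} bounds the error in each use of it. The lower bound on $h(X+\mA^{1/2}Z)$ asserted by \eqref{eq:LLPS} exceeds the true value by at most $\Delta_0(\Sigma)$ nats, and the matrices \eqref{eq:example} show that no smaller allowance depending only on $\Sigma$ is possible.

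\end{document}
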